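\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Slow Convergence of Gradient Flows for the\\ Fourth-Order Tightness Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Keywords:} frame potential, probabilistic $p$-frames, Wasserstein space, gradient flows, \L ojasiewicz exponent, universality

\begin{abstract}
Wickman and Okoudjou constructed Wasserstein gradient flows that move a frame in $\Rd$ toward a tight frame, and proposed the same method for tight $p$-frames with $p$ even. We study these flows for finitely supported initial measures. For $p=2$, a frame converges exponentially fast to a tight frame that is at most $\sqrt d$ times as far away as the closest one. For $p=4$ and large $d$, we construct a non-generic frame of $O(d^4)$ vectors whose distance to its limit has exact order $t^{-\beta}$, with $\beta\le 2^{-cd^2}$. In these dimensions no finite factor can replace $\sqrt d$. Conversely, every flow for $p=4$ converges with an exponent of at least $2^{-Cd^5}$, whatever the number of vectors. The examples come from a universality theorem for tight $4$-frames with prescribed sign symmetries and zero entries.
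\end{abstract}

\section{Introduction}

For an even integer $p$ and a probability measure $\mu$ on $\Rd$, $d\ge2$, let
$$PFP_p(\mu)=\iint\ip{x}{y}^p\,d\mu(x)\,d\mu(y),\qquad M_p(\mu)=\int\norm{x}^p\,d\mu(x).$$
Our subject is the tightness potential of order $p$,
$$TP_p(\mu)=\frac{PFP_p(\mu)}{M_p(\mu)}-c_{p,d}\,M_p(\mu),\qquad TP_p(\delta_0)=0,$$
where $c_{p,d}=PFP_p(\sigma)$ and $\sigma$ is the uniform probability measure on $S^{d-1}$. It is nonnegative, and its zeros other than $\delta_0$ are the tight probabilistic $p$-frames. The finite ones are weighted projective designs, or equivalently, up to scale, isometric embeddings of $\ell_2^d$ into some $\ell_p^N$.

Wickman and Okoudjou \cite{WO} introduced $TP_2$ and proved that it has gradient flows in the Wasserstein space which satisfy an energy inequality. They report that in practice the flow finds the closest tight frame. They also propose that a normalized $p$-frame potential be used in the same way for larger even $p$. They leave the normalization open; $TP_p$ is the direct analogue of their potential, and our examples are insensitive to this choice (Remark~\ref{rem:robust}). It is natural to try to improve their theorem by adding a rate of convergence and a guarantee that the limit is nearly the closest tight frame.

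We examine both improvements for finitely supported initial measures. For $p=2$ both hold: the convergence is exponential, and the limit is closest up to a sharp factor of $\sqrt d$ (Proposition~\ref{prop:two}). Our main result, Theorem~\ref{thm:main}, shows that little of this remains for $p=4$. For all large $d$ there is a frame of at most $4d^4$ vectors whose flow converges to a tight $4$-frame $\mu_\infty$ with
$$W_2(\mu_t,\mu_\infty)\asymp t^{-\beta},\qquad 0<\beta\le 2^{-cd^2}.$$
The time needed to come within $\varepsilon$ of the limit is thus at least of order $\varepsilon^{-2^{cd^2}}$ as $\varepsilon\to0$. Along the same trajectory, the ratio of the $W_4$ distance from the limit to the $W_4$ distance from the set of tight $4$-frames is unbounded. In the other direction, Theorem~\ref{thm:upper} shows that for each even $p$ every flow converges, to a tight $p$-frame or to $\delta_0$, with an exponent of at least $2^{-C_pd^{p+1}}$. The worst-case exponent for $p=4$ and large $d$ therefore lies between $2^{-Cd^5}$ and $2^{-cd^2}$. Our frames have a special structure, and we make no claim of slow convergence for generic initial data.

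The cause is the geometry of the set of minimizers. Up to a smooth factor, the singularity at the origin of any system of integer polynomials occurs among the tight $4$-frames of a family that the flow preserves (Theorem~\ref{thm:universal}). This is a universality theorem in the tradition of Mn\"ev \cite{Mnev} and Vakil \cite{Vakil}. Its closest relative is Shitov's theorem on nonnegative matrix factorizations \cite{Shitov}. There the equations are encoded in the matrix to be factored. Here that matrix is dictated by tightness, and only the zero pattern of the factor can be chosen. We apply the construction to repeated squaring, the classical source of exponentially large \L ojasiewicz exponents (see \cite{Kollar}).

\subsection{Frames and probabilistic $p$-frames}

A finite frame is a spanning list of vectors in $\Rd$, with repetitions allowed, and we identify it with the uniform probability measure on the list. A measure $\mu$ is a probabilistic $p$-frame \cite{EO} if there are $0<A\le B<\infty$ with
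$$A\norm{y}^p\le\int\ip{x}{y}^p\,d\mu(x)\le B\norm{y}^p\qquad\text{for all }y\in\Rd.$$
It is tight if one can take $A=B$. Define the symmetric tensor
$$R_\mu=\int x^{\otimes p}\,d\mu(x)-M_p(\mu)\int x^{\otimes p}\,d\sigma(x).$$
Since $\int\ip{x}{y}^p\,d\sigma(x)=c_{p,d}\norm{y}^p$, a measure $\mu\ne\delta_0$ is a tight $p$-frame exactly when $R_\mu=0$. Expanding the Hilbert--Schmidt norm gives
\begin{equation}\label{eq:TP}
TP_p(\mu)=\norm{R_\mu}^2/M_p(\mu).
\end{equation}

Descent methods for second-order frame potentials are well understood. Casazza, Fickus and Mixon \cite{CFM} prove linear convergence for nearly tight unit-norm frames whose size is coprime to $d$. Convergence to a tight frame from every full spark unit-norm frame is proved in \cite{MNSV}. Bodmann and Haas \cite{BH} use the \L ojasiewicz inequality to obtain convergence for analytic potentials on Parseval frames of a fixed size. The closest tight probabilistic frame for $p=2$ is identified in \cite{CO,CS}.

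\subsection{Gradient flows in the Wasserstein space}

We write $W_s$ for the $s$-Wasserstein distance. The first variation of $TP_p$ at $\mu\neq\delta_0$ is the form of degree $p$
$$U_\mu(x)=\frac{2\ip{R_\mu}{x^{\otimes p}}}{M_p(\mu)}-\frac{\norm{R_\mu}^2}{M_p(\mu)^2}\norm{x}^p.$$
Steepest descent can be taken with respect to $W_2$ or $W_p$, and we treat both.

\begin{definition}
Let $r\in\{2,p\}$ and $q=r/(r-1)$. An \emph{$r$-flow} of $TP_p$ is a curve $\mu_t=\sum_{k=1}^N\omega_k\delta_{x_k(t)}\ne\delta_0$, with fixed weights $\omega_k>0$ of sum one, whose atoms form a maximal solution of
\begin{equation}\label{eq:flow}
\dot x_k=-\norm{\nabla U_{\mu_t}(x_k)}^{q-2}\,\nabla U_{\mu_t}(x_k).
\end{equation}
The right side is understood to be zero where the gradient vanishes.
\end{definition}

Equation \eqref{eq:flow} is the particle form of the gradient flow equation for the metric $W_r$ \cite[Section 11.1]{AGS}. Solutions exist by Peano's theorem, and they are unique when $r=2$. For $p=2$ this is the flow of \cite{WO}, without the auxiliary moment bound imposed there. If $X$ is the matrix with columns $x_k$ and $E(X)$ is the potential, then $\nabla_{x_k}E=\omega_k\nabla U_\mu(x_k)$. Hence
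\begin{equation}\label{eq:descent}
-\dot E\asymp\norm{\nabla E}^{q},\qquad \norm{\dot X}\asymp\norm{\nabla E}^{q-1}.
\end{equation}

Here $f\lesssim g$ means $f\le Cg$, and $f\asymp g$ means $f\lesssim g\lesssim f$. These implied constants may depend on the dimension and on the example, but not on time or on the point in the neighborhood under discussion. \emph{Coordinates at a point} are real-analytic local coordinates that vanish there. We will often use the following consequence of the mean value theorem: if $(y,\eta)$ are coordinates and $\rho$ is analytic, then locally
\begin{equation}\label{eq:elim}
\norm{y}^2+\norm{\rho(y,\eta)}^2\asymp\norm{y}^2+\norm{\rho(0,\eta)}^2.
\end{equation}

\subsection{Outline of the paper}

Section~\ref{sec:two} solves the flow for $p=2$. Section~\ref{sec:locating} relates tight $4$-frames to nonnegative factorizations of a single matrix, and Section~\ref{sec:construction} encodes polynomial equations in those factorizations. The main result is in Section~\ref{sec:main}. Section~\ref{sec:higher} proves the general convergence rate and compares our results with other work.

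\section{Rates of Gradient Descent for Tightness Potentials}

\subsection{The second-order potential}\label{sec:two}

We begin with the case against which the later examples should be measured. Let $S_\mu=\int xx^{\top}d\mu(x)$.

\begin{proposition}\label{prop:two}
Let $\mu_t$ be the flow of $TP_2$ from a finitely supported probabilistic frame $\mu_0$, and put
$$A=\Big(\tfrac1d\operatorname{tr}S_{\mu_0}\cdot(\det S_{\mu_0})^{1/d}\Big)^{1/2},\qquad \mu_\infty=\big(\sqrt A\,S_{\mu_0}^{-1/2}\big)_{\#}\mu_0.$$
Then $W_2(\mu_t,\mu_\infty)\lesssim e^{-8t/d}$. Moreover, $W_2(\mu_0,\mu_\infty)\le\sqrt d\,W_2(\mu_0,\nu)$ for every tight probabilistic frame $\nu$, and the factor $\sqrt d$ cannot be reduced.
\end{proposition}

\begin{proof}
Work in an eigenbasis of $S_{\mu_0}$, with eigenvalues $\lambda_1\le\dots\le\lambda_d$. Substitution shows that \eqref{eq:flow} is solved by multiplying the $i$th coordinate of each atom by $\sqrt{\lambda_i(t)/\lambda_i(0)}$, where
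$$\frac{\dot\lambda_i}{\lambda_i}=-\frac{8\lambda_i}{M}+4\kappa+\frac4d,\qquad M=\sum_j\lambda_j,\qquad\kappa=\frac{1}{M^2}\sum_j\lambda_j^2.$$
It follows that $\frac{d}{dt}\log M=-4(\kappa-\frac1d)$ and $\frac{d}{dt}\sum_i\log\lambda_i=4d(\kappa-\frac1d)$. Thus the expression defining $A$ is conserved. The eigenvalues keep their order by uniqueness, so $\lambda_1(t)\le A\le\lambda_d(t)$. The ratio $\varrho=\lambda_d/\lambda_1$ satisfies
$$\dot\varrho=-8\varrho\,\frac{\lambda_d-\lambda_1}{M}\le-\frac8d(\varrho-1),$$
which proves the first assertion.

Let $a_i=\sqrt{\lambda_i(0)}$, with mean $\bar a$. If $\nu$ is tight with bound $b^2$, the triangle inequality in $L^2$, applied to each coordinate of a coupling, gives
$$W_2^2(\mu_0,\nu)\ge\sum_i(a_i-b)^2=\sum_i(a_i-\bar a)^2+d(\bar a-b)^2.$$
Equality holds for $\nu=(bS_{\mu_0}^{-1/2})_\#\mu_0$; this is the known formula of \cite{CO,CS}. By Cauchy--Schwarz, $d(a_j-\bar a)^2\le(d-1)\sum_i(a_i-\bar a)^2$ for each $j$. Since $\sqrt A\in[a_1,a_d]$, we obtain $W_2^2(\mu_0,\mu_\infty)\le d\sum_i(a_i-\bar a)^2$. For $a=(\varepsilon,1,\dots,1)$ and $\varepsilon\to0$ we have $A\to0$, and both sides of this inequality tend to $d-1$.
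\end{proof}

The limit is therefore a scalar multiple of the closest tight frame, although the scalar is in general not $1$.

\subsection{Locating tight $4$-frames}\label{sec:locating}

Let $p=4$ until Section~\ref{sec:higher}. Fix a list $\mathcal E$ of at most $4d^2$ vectors in $\{\pm1\}^d$ in which any four coordinates are independent and uniform. The dual of a double-error-correcting BCH code provides one \cite{ABI}. For a real $d\times N$ matrix $X$ with columns $x_k$, put
$$\mu_X=\frac1{N|\mathcal E|}\sum_{k=1}^N\sum_{\epsilon\in\mathcal E}\delta_{\epsilon x_k},\qquad B=(X_{ik}^2)_{i,k},\qquad G=BB^{\top},$$
where $\epsilon x$ is the coordinatewise product. Both the passage to squared coordinates and the thinning of sign orbits by a code are standard in cubature \cite{Xu,Kuperberg}. A \emph{pattern} $\Pi$ is a set of positions in a $d\times N$ matrix, and $V_\Pi$ is the space of matrices that vanish outside $\Pi$. We write $J$ for an all-ones matrix.

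\begin{lemma}\label{lem:signs}
Let $E(X)=TP_4(\mu_X)$ for $X\in V_\Pi\setminus\{0\}$.
\begin{enumerate}[label=(\alph*)]
\item The function $E$ is analytic, and locally $E(X)\asymp\dist\big(G,\R(J+2I)\big)^2$.
\item Equation \eqref{eq:flow}, applied to the columns of $X$ with $\mu_t=\mu_X$, defines a continuous vector field tangent to $V_\Pi$. Its integral curves in $V_\Pi$ satisfy \eqref{eq:descent}, and along them all atoms of $\mu_X$ obey \eqref{eq:flow}.
\end{enumerate}
\end{lemma}

\begin{proof}
By the independence of the signs,
\begin{equation}\label{eq:quartic}
N\int\ip{x}{y}^4\,d\mu_X(x)=\sum_iG_{ii}y_i^4+3\sum_{i\ne j}G_{ij}y_i^2y_j^2,\qquad NM_4(\mu_X)=\sum_{i,j}G_{ij}.
\end{equation}
Thus $R_{\mu_X}$ is a linear function of the symmetric matrix $G$. Comparing coefficients with $\norm{y}^4$, and using $c_{4,d}=3/(d(d+2))$, we find that its kernel is $\R(J+2I)$. Part (a) now follows from \eqref{eq:TP}.

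By \eqref{eq:quartic}, $U=U_{\mu_X}$ is even in each variable. Hence $\partial_iU(x)=0$ whenever $x_i=0$, and $\nabla U(\epsilon x)=\epsilon\nabla U(x)$. Consequently the gradient of $E$ on $V_\Pi$ has columns $\nabla U(x_k)/N$. These three facts give (b).
\end{proof}

\subsection{Construction of degenerate tight $4$-frames}\label{sec:construction}

By Lemma~\ref{lem:signs}, we must study the nonnegative solutions of $BB^\top\in\R(J+2I)$ that have a given pattern. We show that they can imitate any system of the following kind.

\begin{definition}
An \emph{elementary system} of size $e$ is a map $\Phi(z)=(\Phi_1(z),\dots,\Phi_e(z))$ whose components have one of the forms
$$z_i+z_j\qquad\text{or}\qquad(1-z_i)(1-z_j)-(1-z_k)(1-z_l),$$
and in which every unknown appears. The indices in a component need not be distinct.
\end{definition}

The first step converts $\Phi$ into conditions saying that certain entries of a Gram matrix equal $1$. Let $\mathcal V$ be a finite set with a family of subsets, called \emph{blocks}. Given positive numbers $b=(b_{v,Q})$, one for each block $Q$ and each $v\in Q$, put
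$$s_{vv'}(b)=\sum_{Q\ni v,v'}b_{v,Q}\,b_{v',Q}.$$

\begin{lemma}\label{lem:blocks}
Let $\Phi$ be an elementary system of size $e$. There are a set $\mathcal V$ of at most $28e$ points, a family of at most $|\mathcal V|$ blocks, a set $H$ of pairs of points, and a positive array $b^*$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Each block has at most seven points, and each point lies in at most three blocks.
\item We have $s_{vv'}(b^*)=1$ for $\{v,v'\}\in H$, and $s_{vv'}(b^*)\le\frac12$ for all other pairs of distinct points. Also $s_{vv}(b^*)\le2$.
\item In suitable coordinates $(y,z,w)$ at $b^*$,
$$\sum_{\{v,v'\}\in H}\big(s_{vv'}(b)-1\big)^2\asymp\norm{y}^2+\norm{\Phi(z)}^2.$$
\end{enumerate}
\end{lemma}

\begin{proof}
We first separate the appearances of the unknowns. If $z_i$ appears $a\ge2$ times, replace these appearances by unknowns $z_i^1=z_i,z_i^2,\dots,z_i^a$. For $1\le j<a$, introduce an unknown $\tau_i^j$ and the two components $z_i^j+\tau_i^j$ and $\tau_i^j+z_i^{j+1}$. The added components and the original unknowns form linear coordinates, and the original system is recovered when the added components vanish. By \eqref{eq:elim}, it is enough to prove (c) for the enlarged system. It has at most $8e$ unknowns and at most $8e$ added components. The unknowns in any one component are now distinct, each unknown appears at most three times, and two unknowns appear together at most once.

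For each unknown $z_i$, create a block $Q_i$ containing a new point $h_i$, called its \emph{hub}. The other points come from the components.
\begin{itemize}
\item For a component $z_i+z_j$, create two new points and put this pair in both $Q_i$ and $Q_j$.
\item For a component $(1-z_i)(1-z_j)-(1-z_k)(1-z_l)$, create a block of four new points $v_1,\dots,v_4$, called a \emph{gate}. Put the pairs $\{v_1,v_2\}$, $\{v_3,v_4\}$, $\{v_1,v_3\}$, $\{v_2,v_4\}$ in $Q_i$, $Q_j$, $Q_k$, $Q_l$, respectively.
\end{itemize}
Call the pairs named here \emph{links}. Let $H$ consist of the links and of all pairs formed by a hub and another point of its block. There are at most $8e+4e+16e=28e$ points and no more blocks than points, and (a) is clear.

Each link lies in exactly two blocks, and no other pair lies in two blocks. Indeed, distinct gates are disjoint, and a gate meets $Q_i$ in a link or not at all. Two blocks $Q_i,Q_j$ meet only through the single component that contains both unknowns, and so share either a link or at most one point of a gate. Now set $b^*_{v,Q}=\sqrt2$ if $v$ is a hub and $b^*_{v,Q}=1/\sqrt2$ otherwise. Then (b) follows.

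For (c), call $s_{vv'}-1$ the \emph{residual} of a pair in $H$. Define $z_i$ by $b_{h_i,Q_i}^{-2}=(1+z_i)/2$. Let $w$ list the numbers $b_{v_1,Q}-1/\sqrt2$ for the gates $Q$. Let $y$ list the residuals of the pairs containing a hub and of the first three links of each gate. These functions form coordinates, because $b$ can be recovered analytically from arbitrary small values of them. First, $z_i$ and the residuals at $h_i$ give the entries of $Q_i$. Then $w$ and the three residuals of a gate give its entries $b_1,b_2,b_3,b_4$ in turn.

Suppose that $y=0$. Then $Q_i$ contributes $(1+z_i)/2$ to each of its links. The link of a linear component has residual $(z_i+z_j)/2$. In a gate,
$$b_1b_2=\frac{1-z_i}2,\qquad b_3b_4=\frac{1-z_j}2,\qquad b_1b_3=\frac{1-z_k}2,$$
so the residual of its fourth link is
$$b_2b_4-\frac{1-z_l}2=\frac{(1-z_i)(1-z_j)-(1-z_k)(1-z_l)}{2(1-z_k)}.$$
Part (c) follows from \eqref{eq:elim}.
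\end{proof}

One could now assign a row of $B$ to each point of $\mathcal V$. However, each equation uses a pair of rows, and about $\sqrt e$ rows are enough. This follows from a bound on harmonious colorings due to Lee and Mitchem \cite{LM}. We include a proof of the form we need.

\begin{lemma}\label{lem:color}
A graph of maximum degree at most $\Delta$ on at most $\ell^2$ vertices has a proper coloring with $n=(\Delta^2+1)(\ell+1)$ colors in which each color is used at most $\ell$ times and distinct edges receive distinct pairs of colors.
\end{lemma}

\begin{proof}
Color the vertices one at a time, requiring also that vertices at distance two get different colors. For the next vertex $v$, exclude the at most $\Delta^2$ colors present within distance two of $v$, and the at most $\ell$ colors already used $\ell$ times. For each colored neighbor of $v$, exclude also the at most $\ell\Delta$ colors that already share an edge with that neighbor's color. At most $n-1$ colors are excluded, and any remaining color can be given to $v$. The new edges receive distinct pairs because the colored neighbors of $v$ have distinct colors.
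\end{proof}

It remains to fill in the rest of the Gram matrix without giving any freedom to the entries indexed by $H$. Columns with two nonzero entries can do this if the diagonal is large enough. The diagonal of $J+2I$ is too small, so we first perform many steps of a Cholesky factorization. These steps are uniquely determined, and the Schur complement that they leave has a dominant diagonal.

\begin{proposition}\label{prop:embed}
There is an absolute constant $C_1$ with the following property. For every elementary system $\Phi$ of size $e$ and every $d\ge C_1\sqrt e$, there are a pattern $\Pi$ with $d$ rows and at most $d^2$ columns, a nonzero $X^*\in V_\Pi$, and coordinates $(y,z,w)$ on $V_\Pi$ at $X^*$ such that
$$TP_4(\mu_X)\asymp\norm{y}^2+\norm{\Phi(z)}^2.$$
\end{proposition}

\begin{proof}
Take the blocks of Lemma~\ref{lem:blocks}, and join two points when they lie in a common block. Apply Lemma~\ref{lem:color} to this graph, with $\Delta=18$ and $\ell=\lceil\sqrt{28e}\,\rceil$, to obtain a coloring $\chi$ with $n$ colors. Choose $C_1$ so that $d\ge4n$. Put $L=d-n\ge3n$, and identify the colors with the last $n$ rows. The pattern has four kinds of columns:
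\begin{enumerate}[label=(\roman*)]
\item for each $1\le k\le L$, a column supported on the rows $k,\dots,d$;
\item for each block $Q$, a column supported on $\chi(Q)$;
\item for each pair of distinct colors not in $\chi(H)$, a column supported on that pair;
\item for each color, a column supported on that row.
\end{enumerate}
There are at most $d+2n^2\le d^2$ columns. We identify the entries of $B$ in the columns (ii) with an array $b$ as in Lemma~\ref{lem:blocks}. By the properties of $\chi$, these columns contribute exactly $s_{vv'}(b)$ to the entry $(\chi(v),\chi(v'))$ of $BB^\top$ when $\{v,v'\}$ is an edge. They contribute nothing to the other off-diagonal entries.

\emph{The base point.} Let $G^*=\frac{L+2}2(J+2I)$. The Schur complement of the leading $k\times k$ submatrix of $J+2I$ is
$$J+2I-\frac{k}{k+2}J=\frac2{k+2}\big(J+(k+2)I\big).$$
All these complements have positive entries. Hence the first $L$ columns of the Cholesky factor of $G^*$ are positive on the supports (i). We take them as the first $L$ columns of $B^*$. The other columns must then produce
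$$\Sigma^*=J+(L+2)I$$
on the last $n$ rows. Fill the columns (ii) with $b^*$. By Lemma~\ref{lem:blocks}(b), the entries indexed by $\chi(H)$ are then equal to $1$, and every other off-diagonal entry has a value $s\le\frac12$. Give both entries of the corresponding column (iii) the value $\sqrt{1-s}$. Each diagonal entry is now at most $2\ell+n-1<L+3$, so a positive entry in column (iv) brings it to $L+3$. Thus $B^*(B^*)^\top=G^*$, and $B^*$ is positive on $\Pi$. Let $X^*$ be its entrywise square root. Near $X^*$, the map $X\mapsto B$ is an analytic diffeomorphism.

\emph{The coordinates.} Put $\gamma=G_{11}/G^*_{11}$, $\widehat B=\gamma^{-1/2}B$ and $\widehat G=\widehat B\widehat B^\top$. Then $\widehat B_{11}=B^*_{11}$, and $B$ is parametrized by $\gamma$ and the other entries of $\widehat B$. Let $\Sigma$ be the contribution of the columns (ii)--(iv) of $\widehat B$ to $\widehat G$. It is the Schur complement of the leading $L\times L$ submatrix of $\widehat G$.

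The linear map $G\mapsto G-\gamma G^*$ has kernel $\R G^*$. The map that sends a positive definite matrix to its first $L$ columns and its Schur complement is a diffeomorphism onto its image. Lemma~\ref{lem:signs}(a) therefore gives
\begin{equation}\label{eq:split}
TP_4(\mu_X)\asymp\norm{\widehat G-G^*}^2\asymp\sum_{j\le L,\ i\ge j}(\widehat G_{ij}-G^*_{ij})^2+\sum_{i\ge j}(\Sigma_{ij}-\Sigma^*_{ij})^2.
\end{equation}
We now change variables in each kind of column of $\widehat B$, in order.
\begin{enumerate}[label=(\roman*)]
\item The Cholesky factorization is unique and analytic. We may therefore replace these entries by the differences $\widehat G_{ij}-G^*_{ij}$ with $j\le L$, $i\ge j$ and $(i,j)\ne(1,1)$.
\item We use the coordinates of Lemma~\ref{lem:blocks}(c).
\item In the column of a pair $\{i,j\}$, we keep one entry and replace the other by $\Sigma_{ij}-\Sigma^*_{ij}$.
\item We replace the entry in row $i$ by $\Sigma_{ii}-\Sigma^*_{ii}$.
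\end{enumerate}
The last two changes are invertible because the entries of $B^*$ on $\Pi$ are positive. The whole change has a block triangular Jacobian, so it is invertible too. Append the differences from (i), (iii) and (iv) to $y$. Append $\gamma$ and the entries kept in (iii), minus their base values, to $w$. The terms of \eqref{eq:split} that are not accounted for by the appended differences are those indexed by $\chi(H)$. Only the columns (ii) contribute to them, and their sum is the one in Lemma~\ref{lem:blocks}(c).
\end{proof}

Elementary systems are expressive enough to give universality.

\begin{theorem}\label{thm:universal}
Let $F$ be a finite list of polynomials in $u\in\R^a$ with integer coefficients, with $F(0)=0$. For all sufficiently large $d$, there are a pattern $\Pi$ with $d$ rows and coordinates $(y,u,w)$ at a nonzero point of $V_\Pi$ in which
$$TP_4(\mu_X)\asymp\norm{y}^2+\norm{F(u)}^2.$$
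In particular, near that point the set of $X\in V_\Pi$ for which $\mu_X$ is a tight $4$-frame is the product of $\{F=0\}$ with a Euclidean space.
\end{theorem}

\begin{proof}
Start with the unknowns $u_1,\dots,u_a,z_0$ and the component $z_0+z_0$. A step adjoins a new unknown $z$ and one component, either $z+f$ or $(1-f)(1-g)-(1-h)(1-z)$, where $f,g,h$ are earlier unknowns. The derivative of the new component in $z$ is $1$ at the origin. Hence, after any number of steps, $u$ and the list $y$ of components form coordinates. On $\{y=0\}$ each unknown is a function of $u$. Call the functions that arise in this way \emph{constructible}.

The functions $0$ and $u_i$ are constructible. If $f$ and $g$ are constructible, then so are $-f$ and the function $h$ defined by $1-h=(1-g)/(1-f)$. So are $f^2$ and $2f-g$, because
$$1-f^2=(1-f)(1+f),\qquad 1-(2f-g)=(1-f)(1+h).$$
It follows that $2f$, $2f+2g$ and $16fg=2(2f+g)^2-2(2f-g)^2$ are constructible. Thus every integer polynomial without constant term becomes constructible after multiplication by a power of two.

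Construct such a multiple of each member of $F$, and construct each $-u_i$ so that all the unknowns appear. For each unknown $z$ that represents one of these multiples, add the component $z+z_0$. By \eqref{eq:elim}, the resulting elementary system satisfies $\norm{\Phi}^2\asymp\norm{y}^2+\norm{F(u)}^2$. Now apply Proposition~\ref{prop:embed}.
\end{proof}

\subsection{Slow convergence of the flow}\label{sec:main}

We can now state the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $m\ge3$ be an integer, let $d\ge C_0\sqrt m$ and $r\in\{2,4\}$, and put
$$\beta=\frac{r-1}{2^{m+1}-r}.$$
There are a frame $\mu_0$ of at most $4d^4$ vectors in $\Rd$ and an $r$-flow $\mu_t$ of $TP_4$ from $\mu_0$ (the only one if $r=2$) that converges to a tight $4$-frame $\mu_\infty$ and satisfies, as $t\to\infty$:
\begin{enumerate}
\item $W_2(\mu_t,\mu_\infty)\asymp W_4(\mu_t,\mu_\infty)\asymp t^{-\beta}$.
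\item $TP_4(\mu_t)\asymp t^{-(r-1)-r\beta}$.
\item There are tight probabilistic $4$-frames $\nu_t$ with $W_4(\mu_t,\nu_t)\lesssim t^{-(r-1)/8}$.
\item If $\phi:\Rd\to\Rd$ commutes with all coordinate sign changes and $\phi_\#\mu_t$ is a tight $4$-frame, then $\norm{\phi-\mathrm{id}}_{L^2(\mu_t)}\gtrsim t^{-\beta}$, uniformly in $\phi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $K=2^m$. Consider the elementary system of size $2m+2$ with components
$$z_0+z_0,\qquad u_{k-1}+v_k,\qquad(1-u_{k-1})(1-v_k)-(1-u_k)(1-z_0),\qquad u_m+z_0,$$
where $1\le k\le m$. The unknown $u=u_0$ and all the components but the last form coordinates. When these components vanish, we have $z_0=0$ and $u_k=u_{k-1}^2$, so the last component equals $u^K$. By \eqref{eq:elim} and Proposition~\ref{prop:embed}, for $d\ge2C_1\sqrt m$ there are coordinates on some $V_\Pi$ in which
$$E(X)=TP_4(\mu_X)\asymp\norm{y}^2+u^{2K}.$$
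Lemma~\ref{lem:signs}(b) and Proposition~\ref{prop:slow} below give a curve $X(t)\to X_\infty$, as close to $X^*$ as we wish, such that $\mu_t=\mu_{X(t)}$ is an $r$-flow and
\begin{equation}\label{eq:rates}
E(X(t))\asymp t^{-2K\beta},\qquad\norm{X(t)-X_\infty}\asymp\dist\big(X(t),\{E=0\}\big)\asymp t^{-\beta}.
\end{equation}
The list defining $\mu_0$ has at most $d^2\cdot4d^2$ vectors, and it spans $\Rd$ because it is close to a tight $4$-frame. Since $2K\beta=r-1+r\beta$, item 2 follows.

For item 1, the upper bounds come from matching $\epsilon x_k(t)$ with $\epsilon x_k(\infty)$. For large $t$, the latter is the point of the finite set $\operatorname{supp}\mu_\infty$ nearest to the former. This matching is then optimal, which gives the lower bounds.

For item 3, the linear map $f\mapsto\int f(x)\,x^{\otimes4}\,d\sigma(x)$ from quartic forms to symmetric $4$-tensors is injective, since pairing the image with the coefficient tensor of $f$ gives $\int f^2d\sigma$. It is therefore bijective. Let $f$ be the preimage of $R_{\mu_t}$, and let $\eta=(\max_{S^{d-1}}|f|-f)\,\sigma$. This is a nonnegative measure of mass $\theta\lesssim\norm{R_{\mu_t}}\lesssim t^{-(r-1)/2}$, and $\nu_t=(\mu_t+\eta)/(1+\theta)$ is a tight $4$-frame. To transport $\mu_t$ to $\nu_t$, it suffices to move mass at most $\theta$ over a bounded distance. Thus $W_4^4(\mu_t,\nu_t)\lesssim\theta$.

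For item 4, a sign change that fixes $x_k(t)$ also fixes $\phi(x_k(t))$. Hence the matrix $X'$ with columns $\phi(x_k(t))$ lies in $V_\Pi$, and $\phi_\#\mu_t=\mu_{X'}$. So $E(X')=0$, while $\norm{\phi-\mathrm{id}}_{L^2(\mu_t)}^2=\norm{X'-X(t)}^2/N$. The claim follows from \eqref{eq:rates}.
\end{proof}

Taking $m=\lfloor(d/C_0)^2\rfloor$ gives $\beta\le2^{-cd^2}$ for all large $d$, with an absolute constant $c>0$. Also $\beta<(r-1)/8$, so items 1 and 3 show that $W_4(\mu_t,\mu_\infty)/W_4(\mu_t,\nu_t)\to\infty$. Each $\mu_t$ is itself an initial frame with limit $\mu_\infty$. Therefore no finite factor can replace the $\sqrt d$ of Proposition~\ref{prop:two} in these dimensions.

\begin{remark}\label{rem:robust}
The proof applies without change to the flows of $\psi(M_4(\mu))\norm{R_\mu}^2$, for any positive analytic function $\psi$ on $(0,\infty)$. Up to an additive constant, this includes the scale-invariant potential $PFP_4/M_4^2$. Item 4 does not involve the choice of a correction method at all. It applies to every method that moves the vectors by a map commuting with sign changes.
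\end{remark}

It remains to prove the statement about trajectories that was used above.

\begin{proposition}\label{prop:slow}
Let $r\ge2$ and $q=r/(r-1)$, let $K>r/2$ be an integer, and put $\beta=(r-1)/(2K-r)$. Suppose that $E$ is analytic and that $E\asymp\norm{y}^2+u^{2K}$ in coordinates $(y,u,w)$ at $X^*$, where $u$ is a scalar. Consider a continuous vector field whose integral curves satisfy \eqref{eq:descent}. Then every neighborhood of $X^*$ contains an integral curve $X(t)$, $t\ge0$, that converges to a zero $X_\infty$ of $E$ and satisfies \eqref{eq:rates}.
\end{proposition}

\begin{proof}
The Hessian of $E$ in $y$ is positive definite at $X^*$. By the Morse lemma with parameters \cite[Appendix C.6]{Hormander}, a smooth change of $y$ depending on $(u,w)$ gives $E=\norm{y}^2+g(u,w)$. Here $g(u,w)$ is the local minimum of $E$ over $y$. It is analytic by the implicit function theorem, and $g\asymp u^{2K}$. So $g=a(u,w)u^{2K}$ with $a$ analytic and positive. After replacing $u$ by $a^{1/(2K)}u$, we have coordinates $\zeta=(y,u,w)$, now only required to be smooth, in which
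$$E=\norm{y}^2+u^{2K}.$$
The relations \eqref{eq:descent} are unaffected by a change of coordinates. They imply $-\dot E\ge c_0\norm{\nabla E}\,\norm{\dot\zeta}$ for some $c_0>0$. Put $A=2K/c_0$, and shrink the neighborhood so that $A(2K-1)u^{2K-2}\le c_0/2$ on it.

Let $h=\norm{y}-A|u|^{2K-1}$. At any time when $h>0$,
$$2\norm{y}\,\frac{d}{dt}\norm{y}=\dot E-2Ku^{2K-1}\dot u\le\big(-2c_0\norm{y}+2K|u|^{2K-1}\big)\norm{\dot\zeta}\le-c_0\norm{y}\,\norm{\dot\zeta}.$$
Hence, at such times,
$$\dot h\le-\frac{c_0}2\norm{\dot\zeta}+A(2K-1)u^{2K-2}\norm{\dot\zeta}\le0.$$
A curve that starts at $(0,u_0,0)$ with $u_0>0$ therefore satisfies $h\le0$ for as long as it stays in the neighborhood. In that region $E\asymp u^{2K}$ and $\norm{\nabla E}\asymp|u|^{2K-1}\asymp E^{1-1/(2K)}$. Since $q(1-\frac1{2K})=1+\frac1{2K\beta}$, the relations \eqref{eq:descent} become
$$-\dot E\asymp E^{1+1/(2K\beta)},\qquad\norm{\dot\zeta}\asymp-\frac{d}{dt}E^{1/(2K)}.$$
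The first shows that $E$ remains positive. The second bounds the length of the curve after time $t$ by a constant times $E(t)^{1/(2K)}$. For small $u_0$, the curve thus stays in a compact part of the neighborhood, exists for all $t\ge0$, and converges. Integrating the first relation gives $E\asymp t^{-2K\beta}$. Finally, all nearby zeros of $E$ have $u=0$, so
$$t^{-\beta}\asymp|u(t)|\lesssim\dist\big(X(t),\{E=0\}\big)\le\norm{X(t)-X_\infty}\lesssim E(t)^{1/(2K)}\asymp t^{-\beta}.$$
This proves \eqref{eq:rates}.
\end{proof}

\subsection{Higher-Order Potentials and Related Work}\label{sec:higher}

The next theorem limits how far Theorem~\ref{thm:main} can be strengthened. For a fixed number of vectors, convergence at some algebraic rate is the usual \L ojasiewicz argument, as in \cite{BH}. The point here is that homogeneity makes the exponent independent of that number.

\begin{theorem}\label{thm:upper}
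Let $p$ be even, let $r\in\{2,p\}$, and put
$$N_0=\binom{d+p-1}{p}+1,\qquad\Lambda=2p\,(6p-3)^{dN_0-1}.$$
Every $r$-flow of $TP_p$ from a finitely supported measure exists for all $t\ge0$ and converges to a measure $\mu_\infty$ that is either a tight $p$-frame or $\delta_0$. Moreover,
$$W_p(\mu_t,\mu_\infty)\lesssim t^{-(r-1)/(\Lambda-r)}.$$
If $r=2$, then also $TP_p(\mu_t)\le M_2(\mu_0)/(2pt)$ for all $t>0$.
\end{theorem}

\begin{proof}
We use the theorem of D'Acunto and Kurdyka \cite{DK}: if a real polynomial $f$ of degree $k\geq2$ in $n$ variables vanishes together with its gradient at a point, then near that point $\norm{\nabla f}\gtrsim|f|^{1-1/\Lambda'}$, where $\Lambda'=k(3k-3)^{n-1}$.

For $Y=(y_1,\dots,y_{N_0})\in(\Rd)^{N_0}$, let $M(Y)$ and $D(Y)$ be the values of $M_p$ and $\norm{R}^2$ on the measure $\sum_j\delta_{y_j}$. We claim that
\begin{equation}\label{eq:loj0}
\norm{\nabla(D/M)}\gtrsim D^{1-1/\Lambda}\qquad\text{on the compact set }\{M=1\}.
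\end{equation}
On this set $\nabla(D/M)=\nabla D-D\,\nabla M$. Near a zero of $D$, the claim follows from the cited theorem, since $D$ is a nonnegative polynomial of degree $2p$ and the second term is $O(D)$. At every other point, Euler's identity $\ip{Y}{\nabla(D/M)}=pD$ shows that the gradient is nonzero. Compactness gives \eqref{eq:loj0}.

Now let $\mu$ be finitely supported with $M_p(\mu)=1$. The map
$$\Psi(x)=\big(x^{\otimes p},\ \norm{\nabla U_\mu(x)}^{p/(p-1)}\big)$$
is positively homogeneous of degree $p$ and takes values in a space of dimension $N_0$. By Carath\'eodory's theorem for cones, $\int\Psi\,d\mu=\sum_{j=1}^{N_0}\Psi(y_j)$ for some $Y$, the coefficients being absorbed into the $y_j$. The first component gives $M(Y)=1$, $D(Y)=TP_p(\mu)$ and $\nabla_{y_j}(D/M)=\nabla U_\mu(y_j)$. The second component and \eqref{eq:loj0} then give
$$\norm{\nabla U_\mu}_{L^{p/(p-1)}(\mu)}\gtrsim TP_p(\mu)^{1-1/\Lambda}.$$
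For the fixed weights of a flow, rescaling yields
\begin{equation}\label{eq:loj}
\norm{\nabla E(X)}\gtrsim E(X)^{1-1/\Lambda}\,\norm{X}^{p/\Lambda-1}\qquad(X\ne0).
\end{equation}

If $E$ reaches zero, the flow is constant from then on. While $E>0$, \eqref{eq:descent} and \eqref{eq:loj} give
$$\norm{X}^{p/\Lambda-1}\,\norm{\dot X}\lesssim-\frac{d}{dt}E^{1/\Lambda}.$$
Hence $\norm{X}^{p/\Lambda}$ is bounded. By homogeneity, $\norm{\dot X}\lesssim\norm{X}^{(p-1)/(r-1)}\lesssim\norm{X}$, so $X$ does not reach $0$ in finite time and the flow is global. As $X$ is bounded and $\Lambda>p$, we now have
$$\norm{\dot X}\lesssim-\frac{d}{dt}E^{1/\Lambda},\qquad-\dot E\gtrsim E^{q(1-1/\Lambda)}.$$
Integration shows that $X(t)$ converges, with $\norm{X(t)-X_\infty}\lesssim E(t)^{1/\Lambda}\lesssim t^{-(r-1)/(\Lambda-r)}$. The limit has zero potential, so it is a tight $p$-frame or $\delta_0$.

Finally, for $r=2$, Euler's identity gives $\frac{d}{dt}M_2(\mu_t)=-2p\,TP_p(\mu_t)$. Since the potential is nonincreasing, $2pt\,TP_p(\mu_t)\le M_2(\mu_0)$.
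\end{proof}

For $r=2$, the flow thus always produces nearly tight frames at the rate $1/t$, even when the vectors themselves settle extremely slowly. Item 2 of Theorem~\ref{thm:main} shows that this exponent is optimal for $p=4$: there is no $\delta>0$ for which $TP_4(\mu_t)=O(t^{-1-\delta})$ holds for all finite frames in all dimensions.

The closest lower bound we know is that of Lin and Rigollet \cite{LR}, who study Wasserstein gradient flows of densities for spectrally nonnegative interaction energies. They prove that the energy gap is integrable in time. For each $\delta>0$ they also construct a solution with energy comparable to $t^{-1-\delta}$, by choosing a suitable inverse fractional Laplacian kernel on a torus. In Theorem~\ref{thm:main} the kernel is the fixed polynomial $\ip{x}{y}^4$, and there are finitely many particles. The role of homogeneity in Theorem~\ref{thm:upper} may be compared with \cite{CLPR}, where an analytic interaction energy on a sphere is shown to satisfy no \L ojasiewicz inequality in the Wasserstein space.

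Two questions remain open. We do not know the correct power of $d$ between the bounds $2^{-Cd^5}$ and $2^{-cd^2}$ on the worst-case exponent for $p=4$. We also have no analogue of Theorem~\ref{thm:main} for $p\ge6$, where $J+2I$ is replaced by a tensor of order $p/2$ and the Cholesky step is not available.

\end{document}
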